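\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \par\medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\sc The inhomogeneous cross $J$-function from finitely many
cumulants: sharp error rates under tail bounds}\\[.3in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
Van Lieshout showed that the cross $J$-function of a bivariate random
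measure is a ratio of Laplace functionals that does not depend on the
origin, provided the coverage-reweighted cumulant densities of all orders
are translation invariant and two series converge absolutely. We prove a
finite-order version that needs neither cumulant densities nor convergent
series. We assume translation invariance up to order $n$, and a bound
$\EE e^{Q(M)} \leq A$ on the reweighted mass $M$ of a ball under both the
ordinary and the Palm distributions, where $Q(x)$ is convex in $\log x$ and
grows faster than $\log x$. The ratio then varies with the origin by at most
$\exp[-\cR_n + O(\log(2+\cR_n))]$ for an explicit $\cR_n$. Once this bound is
small, a weighted sum of the first $n$ terms of the $J$-series approximates
the ratio to the same accuracy. The exponent is optimal for every such $Q$
whenever $A > e^{Q(\EE M)}$. Under the original hypotheses one may take
$\cR_n = n \log 3$. For random closed sets with given volume fractions, we
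find the worst-case error up to a factor that does not depend on $n$.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
coverage-reweighted stationarity, cumulant, equilibrium measure,
$J$-function, Laplace functional, multivariate random measure, Palm
distribution, random closed set, weighted polynomial approximation.

}
\end{verse}

\section{Introduction}

The $J$-function \cite{LiesBadd96} and its cross versions
\cite{LiesBadd99} compare a point pattern seen from one of its points with
the same pattern seen from a fixed location. Inhomogeneous counterparts
exist for spatial \cite{Lies11}, space-time \cite{CronLies15} and marked
\cite{CronLies16} point processes, for point processes on networks
\cite{Cron19} and for multivariate random measures \cite{Lies18}. They rest on
series expansions in the reweighted correlation functions of all orders.
The inhomogeneous $K$-function, by contrast, involves the second order
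only; see \cite{Lies18,Svan21} for random measures.

The central result of Van Lieshout \cite[Theorem~3]{Lies18} identifies the
series for the cross $J$-function with a ratio of two Laplace functionals and
shows that this ratio is the same at every origin. It is the ratio that one
estimates from data. The theorem assumes infinitely many invariance
conditions and the absolute convergence of two series, one of which can
diverge even for a stationary random closed set. It gives no information
when invariance holds only up to some order, and no rate of convergence.

The aim of this paper is to find out how much of the theorem remains true at
a finite order $n$. Given a bound on the tail of the reweighted mass of a
ball, under the ordinary and the Palm distributions, we compute an exponent
$\cR_n$ with the following properties, each up to a power of $2+\cR_n$. The
ratio varies with the origin by at most $e^{-\cR_n}$. Once this is small,
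a weighted sum of $n$ terms of the series is within $e^{-\cR_n}$ of the ratio.
Finally, if a deterministic measure satisfies the tail bound strictly, then
neither estimate can be improved, even by using all moment measures up to
order $n$ on the whole space. The hypotheses of \cite{Lies18} imply an
exponential tail bound, for which the error is $3^{-n}$ up to a power of $n$.

Several ingredients are classical. For a given list of moments, the best
bounds on a Laplace transform come from quadrature rules
\cite{Eckb77,KarlStud66}. To obtain rates we use weighted polynomial
approximation \cite{Lubi07,SaffToti97}, from which we take the
Mhaskar--Rakhmanov--Saff numbers \cite{MhasSaff84}, the representation of
equilibrium measures due to Buyarov and Rakhmanov \cite{BuyaRakh99}, and the
device of placing zeros at the quantiles of such a measure. Building lower
bounds from two laws with matching moments is standard in statistics
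\cite{Leps99}. Our main analytic step, Lemma~\ref{l:approx}, is a two-sided
estimate for the approximation of $e^{-x}$ on the half-line that holds for
each degree and for general log-convex weights. The closest results we know
of concern entire functions under Freud weights \cite{Mhas96}, rates under
Carleman's condition \cite{KoehWu25}, and the distance from an imaginary
exponential to the polynomials of unrestricted degree, which Matsaev and
Sodin \cite{MatsSodi01} also express through a Legendre transform.

Section~\ref{S:moments} sets out the assumptions on moments and tails and
defines $\cR_n$. The representation theorem and its optimality are proved in
Section~\ref{S:statistics}. In Section~\ref{S:examples} we evaluate the rates
for several classes of models, and Section~\ref{S:estimation} draws a
consequence for estimation. The Appendix contains the proof of
Lemma~\ref{l:approx}.

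\section{Random measures, their moments and their tails}
\label{S:moments}

\subsection{Stationarity of finite order}

Write $\ell$ for Lebesgue measure on $\R^d$ and $B(a,t)$ for the closed ball
with centre $a$ and radius $t$. Let $\Psi = (\Psi_1,\Psi_2)$ be a bivariate
random measure on $\R^d$ such that $\EE \Psi_i$ has a strictly positive,
locally integrable density $p_1(\cdot,i)$, the coverage function. Define the
reweighted measure $\Phi$ by $d\Phi_i(x) = d\Psi_i(x)/p_1(x,i)$, so that
$\EE\Phi_i = \ell$. The Palm expectations $\EE^{(a,1)}$ are determined for
almost all $a$ by the Campbell--Mecke formula \cite[Section~13.1]{DaleVere08}
\begin{equation}
\label{e:CM}
\EE \int g(a,\Psi) \, d\Phi_1(a) = \int \EE^{(a,1)} g(a,\Psi) \, da ,
\qquad g \geq 0 \text{ measurable}.
\end{equation}

\begin{defn}
\label{d:order}
Let $n \geq 2$. We call $\Psi$ coverage-reweighted stationary of order $n$
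if
\[
\EE \left[ \Phi_{i_1}(B_1 + a) \cdots \Phi_{i_k}(B_k + a) \right]
\]
is finite and independent of $a \in \R^d$ for all $k \leq n$, all
$i_1, \dots, i_k \in \{1,2\}$ and all bounded Borel sets $B_1, \dots, B_k$.
\end{defn}

Coverage-reweighted moment stationarity in the sense of \cite{Lies18}
requires this for every $n$. It requires in addition that all moment measures
have densities and that $p_1$ be bounded away from zero.

Throughout, we fix $t>0$ and put
\[
v = \ell(B(0,t)), \qquad M_a = \Phi_2(B(a,t)),
\]
so that $\EE M_a = v$. The first lemma adapts \cite[Theorem~2]{Lies18} to
moment measures without densities.

\begin{res}
\label{l:palm}
Let $\Psi$ be coverage-reweighted stationary of order $n$ and let $k<n$. Then
there are finite constants $m_k$ and $\tilde m_k$ such that
$\EE M_a^k = m_k$ for all $a$ and $\EE^{(a,1)} M_a^k = \tilde m_k$ for almost
all $a$.
\end{res}

\begin{proof}
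The first claim is part of the definition. For the second,
$\EE \int_B M_a^k \, d\Phi_1(a)$ is the mass that a moment measure of $\Phi$
of order $k+1$ gives to the set
\[
\{ (a,x_1,\dots,x_k) : a \in B, \ \|x_j - a\| \leq t \text{ for all } j \}.
\]
As a function of $B$ it is a locally finite, translation invariant measure,
hence a multiple of $\ell$. Now apply (\ref{e:CM}).
\end{proof}

Define $J_{12}^{(0)}(t) = 1, J_{12}^{(1)}(t), \dots, J_{12}^{(n-1)}(t)$
recursively by
\begin{equation}
\label{e:rec}
\tilde m_k = \sum_{j=0}^k \binom{k}{j} J_{12}^{(j)}(t) \, m_{k-j} .
\end{equation}
When the coverage-reweighted cumulant densities $\xi_k$ exist, these are the
coefficients used in \cite{Lies18}, namely
\[
J_{12}^{(k)}(t) = \int_{B(0,t)^k} \xi_{k+1}((0,1),(x_1,2),\dots,(x_k,2))
\, dx_1 \cdots dx_k .
\]
Indeed, one obtains (\ref{e:rec}) for these integrals by sorting the
partitions in the moment-cumulant relation according to the block that
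contains $(0,1)$.

\subsection{Tail functions and their exponents}

\begin{defn}
\label{d:tail}
A tail function is a non-decreasing function $Q: [0,\infty) \to [0,\infty)$
such that $Q(x)$ is a convex function of $\log x$,
$Q(x)/\log x \to \infty$ as $x \to \infty$, and
$\int_0^1 Q(x) x^{-3/2} dx < \infty$. For $A<\infty$, the class $\cC_n(Q,A)$
consists of all $\Psi$ that are coverage-reweighted stationary of order $n$
and satisfy
\begin{equation}
\label{e:tail}
\EE e^{Q(M_a)} \leq A, \qquad \EE^{(a,1)} e^{Q(M_a)} \leq A
\qquad \text{for almost all } a.
\end{equation}
\end{defn}

A tail function is continuous and vanishes at zero. The integral condition
is a normalisation, which can be met by passing to $(Q-Q(1))^+$. Any system
of moment bounds can be put in the form (\ref{e:tail}): if the $k$-th moments
of $M_a$ under both distributions are at most $c_k$ for all $k$, with $c_0=1$,
take $Q(x) = \log \sum_k x^k/(2^k c_k)$ and $A=2$.

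Let $\omega_b$ be the arcsine law on $[0,b]$, with density
$1/(\pi\sqrt{s(b-s)})$. Its logarithmic potential is well known
\cite{SaffToti97}:
\begin{equation}
\label{e:green}
g_b(x) = \int \log \left| 1 - \frac{x}{s} \right| d\omega_b(s) =
\begin{cases}
2 \arsinh \sqrt{-x/b}, & x \leq 0, \\
0, & 0 \leq x \leq b, \\
2 \arcosh \sqrt{x/b}, & x \geq b.
\end{cases}
\end{equation}
For a tail function $Q$ with right derivative $Q'$, the function $sQ'(s)$ is
non-decreasing, with limits $0$ at zero and $\infty$ at infinity. The same is
therefore true of
\[
N(b) = \int s Q'(s) \, d\omega_b(s),
\]
and $N$ is continuous, as one sees by substituting $s = bu$.

\begin{defn}
\label{d:rate}
For $\tau>0$, let $b_\tau$ be the smallest solution of $N(b) = \tau$. Put
\[
G_n(x) = \int_0^n g_{b_\tau}(x) \, d\tau, \qquad
S_n = \int_0^n b_\tau^{-1/2} \, d\tau .
\]
The exponent of $Q$ at order $n$ is
\[
\cR_n = \sup_{y \geq 0} \left\{ G_n(-y) - y \right\}
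 = \sup_{y \geq 0} \left\{ 2 \int_0^n \arsinh \sqrt{y/b_\tau} \, d\tau - y
\right\}.
\]
\end{defn}

The $b_\tau$ are the Mhaskar--Rakhmanov--Saff numbers of $Q$. The first part
of the next lemma is a case of the formula in \cite{BuyaRakh99}; we include
the short computation.

\begin{res}
\label{l:rate}
Let $Q$ be a tail function and $n \geq 1$.
\begin{enumerate}
\item $G_n \leq Q$ on $[0,\infty)$, with equality on $[0,b_n]$.
\item $S_n$ is finite, and
$S_n \uparrow (2\pi)^{-1} \int_0^\infty Q(x) x^{-3/2} dx$ as $n \to \infty$.
\item $G_n(-y) \leq 2 S_n \sqrt{y}$ for $y \geq 0$, and the supremum that
defines $\cR_n$ is attained at some $y \leq 4S_n^2$. Moreover,
$0 \leq \cR_n \leq S_n^2$ and $S_n \leq C(1+\cR_n)$ with $C$ depending only on
$Q$.
\end{enumerate}
\end{res}

\begin{proof}
For $b<x$, differentiation in $b$ shows that
$g_b(x) = \int_b^x \sqrt{x} \, u^{-1} (x-u)^{-1/2} du$. Also, $b_\tau \leq u$
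if and only if $\tau \leq N(u)$. By Tonelli's theorem,
\[
\int_0^\infty g_{b_\tau}(x) \, d\tau
 = \int_0^x \frac{N(u) \sqrt{x}}{u \sqrt{x-u}} \, du
 = \int_0^x Q'(s) \left[ \frac{\sqrt{sx}}{\pi}
   \int_s^x \frac{du}{u \sqrt{(u-s)(x-u)}} \right] ds = Q(x),
\]
because the bracket equals one. Since $g_{b_\tau}$ is non-negative and
vanishes on $[0,b_n]$ for $\tau \geq n$, the first claim follows.

Integration by parts gives $\int_0^\infty g_b(x) x^{-3/2} dx = 2\pi b^{-1/2}$,
so $2\pi S_n = \int_0^\infty G_n(x) x^{-3/2} dx$. This is finite, as
$G_n \leq Q$ and $G_n'(x) \leq n\sqrt{2}/x$ for $x \geq 2b_n$. The limit
follows by monotone convergence.

The bound on $G_n(-y)$ is the inequality $\arsinh u \leq u$. It implies that
$G_n(-y) - y$ is continuous, zero at $y=0$, at most $S_n^2$, and negative for
$y > 4S_n^2$. Finally, there is $c>0$ such that $g_b(-1) \geq c b^{-1/2}$ for
$b \geq b_1$. Taking $y=1$ yields $\cR_n \geq c(S_n - S_1) - 1$.
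\end{proof}

The measure $\nu_n = \int_0^n \omega_{b_\tau} \, d\tau$ has mass $n$, no atoms,
and support $[0,b_n]$. We define the {\em nodes\/}
$0 < z_1 < \dots < z_n = b_n$ by $\nu_n([0,z_j]) = j$, and write $q_n$ for the
polynomial of degree less than $n$ that agrees with $e^{-x}$ at the nodes.

\section{The cross $J$-function at finite order}
\label{S:statistics}

\subsection{Representation by a weighted sum}

Let $u_t^a(x,i) = 1\{ x \in B(a,t), \, i = 2 \}/p_1(x,i)$, and write $L$ and
$L^{(a,1)}$ for the Laplace functionals of $\Psi$ under its ordinary and its
Palm distribution. The ratio to be represented is
\[
J_{12}(t;a) = \frac{L^{(a,1)}(u_t^a)}{L(u_t^a)}
 = \frac{\EE^{(a,1)} e^{-M_a}}{\EE e^{-M_a}} .
\]
In this notation, \cite[Theorem~3]{Lies18} reads as follows.

\begin{thm}[Van Lieshout]
\label{t:old}
Suppose that $\Psi$ is coverage-reweighted moment stationary and that
$\sum_k m_k/k!$ and $\sum_k |J_{12}^{(k)}(t)|/k!$ are finite. Then, for almost
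all $a$,
\[
J_{12}(t;a) = J_{12}(t) := 1 + \sum_{k=1}^\infty \frac{(-1)^k}{k!}
J_{12}^{(k)}(t).
\]
\end{thm}

We keep $n$ terms of this series and attach weights to them.

\begin{defn}
\label{d:trunc}
Let $\Psi$ be coverage-reweighted stationary of order $n$, and let $q$ be a
polynomial of degree less than $n$ with $\EE q(M_0) \neq 0$. The truncated cross
$J$-function is
\[
J_{12}[q](t) = 1 + \sum_{k=1}^{n-1} \frac{(-1)^k}{k!} \, w_k \,
J_{12}^{(k)}(t), \qquad
w_k = \frac{(-1)^k \, \EE q^{(k)}(M_0)}{\EE q(M_0)} .
\]
\end{defn}

The weights involve only the moments $m_1, \dots, m_{n-1}$ of the second
component. They would all equal one if $q(x)$ were $e^{-x}$.

\begin{thm}
\label{t:main}
Let $Q$ be a tail function, let $n \geq 2$ and $\Psi \in \cC_n(Q,A)$, and put
\[
\eps_n = e^4 \left( 1 + 2 b_1 S_n^2 + 8 S_n^4 \right)^2 e^{-\cR_n} .
\]
Then, for almost all $a, a' \in \R^d$,
\begin{equation}
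\label{e:osc}
| J_{12}(t;a) - J_{12}(t;a') | \leq 4 e^{2v} A \, \eps_n .
\end{equation}
If $A \eps_n \leq e^{-v}/2$, then $J_{12}[q_n](t)$ is well defined and, for
almost all $a$,
\begin{equation}
\label{e:repr}
| J_{12}(t;a) - J_{12}[q_n](t) | \leq 4 e^{2v} A \, \eps_n .
\end{equation}
\end{thm}

The proof uses the first part of the following lemma, which is proved in the
Appendix. The second part will give optimality.

\begin{res}
\label{l:approx}
Let $Q$ be a tail function and $n \geq 2$.
\begin{enumerate}
\item $| e^{-x} - q_n(x) | \leq \eps_n e^{Q(x)}$ for all $x \geq 0$.
\item There is a finitely supported signed measure $\sigma_n$ on $[0,\infty)$
such that $\int x^j d\sigma_n = 0$ for $0 \leq j < n$,
\[
\int e^{Q} \, d|\sigma_n| \leq 80 \qquad \text{and} \qquad
\int e^{-x} \, d\sigma_n \geq 10^{-5} (1+S_n^2)^{-5} e^{-\cR_n} .
\]
\end{enumerate}
\end{res}

\begin{proof}[Proof of Theorem~\ref{t:main}]
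Put $q = q_n$ and $\eps = A\eps_n$. By Lemma~\ref{l:approx} and
(\ref{e:tail}), for almost all $a$,
\begin{equation}
\label{e:close}
\EE | e^{-M_a} - q(M_a) | \leq \eps, \qquad
\EE^{(a,1)} | e^{-M_a} - q(M_a) | \leq \eps .
\end{equation}
By Lemma~\ref{l:palm}, $V = \EE q(M_a)$ and $\tilde V = \EE^{(a,1)} q(M_a)$
take the same values for almost all $a$. Furthermore,
\[
\tilde V = \sum_{k=0}^{n-1} \frac{J_{12}^{(k)}(t)}{k!} \, \EE q^{(k)}(M_0),
\]
since for monomials this is (\ref{e:rec}). Thus $J_{12}[q](t) = \tilde V/V$
whenever $V \neq 0$.

Write $L_a = \EE e^{-M_a}$ and $\tilde L_a = \EE^{(a,1)} e^{-M_a}$. Jensen's
inequality gives $L_a \geq e^{-v}$, so $0 \leq J_{12}(t;a) \leq e^v$. For any
real $\tilde r$ and $r>0$,
\begin{equation}
\label{e:ratio}
\left| J_{12}(t;a) - \frac{\tilde r}{r} \right|
 = \frac{| (\tilde L_a - \tilde r) - J_{12}(t;a) (L_a - r) |}{r}
 \leq \frac{2e^v}{r} \max \left( |\tilde L_a - \tilde r|, |L_a - r| \right).
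\end{equation}
Take $(\tilde r, r) = (\tilde L_{a'}, L_{a'})$. By (\ref{e:close}) the maximum
is at most $2\eps$, which proves (\ref{e:osc}). If $\eps \leq e^{-v}/2$, then
$V \geq e^{-v}/2$. For $(\tilde r, r) = (\tilde V, V)$ the maximum is at most
$\eps$, which proves (\ref{e:repr}).
\end{proof}

Note that the proof applies to any polynomial $q$ of degree less than $n$ that
satisfies (\ref{e:close}), and gives the bound $4e^{2v}\eps$.

Suppose that $\Psi \in \cC_n(Q,A)$ for every $n$ and that
$\int_1^\infty Q(x) x^{-3/2} dx = \infty$, the classical threshold in the
Stieltjes moment problem. Then $\eps_n \to 0$ by Lemma~\ref{l:rate}, so
$J_{12}[q_n](t)$ converges to $J_{12}(t;a)$ for almost all $a$, whether or not
the series $J_{12}(t)$ converges.

\subsection{Optimality of the exponent}

The coverage measure of a bivariate random closed set $X = (X_1,X_2)$ is
given by $\Psi_i = \ell(X_i \cap \cdot)$. For such a measure,
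$p_1(x,i) = \PP(x \in X_i)$ and $\EE^{(a,1)} = \EE[ \, \cdot \mid a \in X_1]$.
Write $\Delta_n(Q,A)$ for the supremum over $\Psi \in \cC_n(Q,A)$ of the
essential supremum of $|J_{12}(t;a) - J_{12}(t;a')|$ over $a$ and $a'$.

\begin{thm}
\label{t:sharp}
Let $Q$ be a tail function and $A > e^{Q(v)}$. There are positive constants
$c$ and $C$, depending only on $Q$, $A$ and $v$, for which the following holds.
Let $n \geq 2$ and $\eps_n' = c (1+S_n^2)^{-5} e^{-\cR_n}$. Then there are
bivariate random closed sets $X^+$, $X^-$, $X^*$ whose coverage measures
belong to $\cC_n(Q,A)$, have the same moment measures up to order $n$, and
satisfy $J_{12}^{(k)}(t) = 0$ for $1 \leq k < n$, such that
\begin{enumerate}
\item $X^+$ and $X^-$ are stationary, with $J_{12}(t;a) \geq 1 + \eps_n'$ for
$X^+$ and $J_{12}(t;a) \leq 1 - \eps_n'$ for $X^-$;
\item for $X^*$, $J_{12}(t;a) \geq 1 + \eps_n'$ for $a$ in one half-space and
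$J_{12}(t;a) \leq 1 - \eps_n'$ for $a$ in another.
\end{enumerate}
Moreover,
\begin{equation}
\label{e:exact}
\left| \log \Delta_n(Q,A) + \cR_n \right| \leq C \log (2 + \cR_n).
\end{equation}
\end{thm}

By the first item, any function of the moment measures up to order $n$ misses
the ratio by at least $\eps_n'$ for some stationary member of the class. By the
second, the association may change sign from one region to another without
any trace in these moments. The sets are provided by the next lemma.

\begin{res}
\label{l:slabs}
Let $b>v$ and $\rho \in (0,1)$. Let $\mu$ be a probability measure on $[0,b]$
with mean $v$, and $\sigma$ a signed measure with $|\sigma| \leq \mu$ and
$\int x^j d\sigma = 0$ for $0 \leq j < n$. For every integer $h \geq 1$ there
are bivariate random closed sets $X^+$, $X^-$, $X^*$, each with
$p_1(\cdot,1) \equiv \rho$ and $p_1(\cdot,2) \equiv v/b$, that have the
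following properties.
\begin{enumerate}
\item $X^+$ and $X^-$ are stationary. The three coverage measures have the
same moment measures up to order $n$, and $J_{12}^{(k)}(t) = 0$ for
$1 \leq k < n$.
\item For every continuous $f$ on $[0,b]$, as $h \to \infty$ and uniformly in
$a$,
\begin{align*}
\EE f(M_a) & = \int f \, d\mu + o(1), \\
\EE^{(a,1)} f(M_a) & = \int f \, d\mu
  + (1-\rho) \beta_h(a) \int f \, d\sigma + o(1).
\end{align*}
Here $\beta_h \equiv \pm 1$ for $X^\pm$. For $X^*$, $|\beta_h| \leq 1$, and
$\beta_h$ equals $1$ on one half-space and $-1$ on another.
\end{enumerate}
\end{res}

\begin{proof}
Define two probability laws for a pair $(\chi,Y) \in \{0,1\} \times [0,b]$ by
\[
\pi_\pm = \rho \, \delta_1 \otimes ( \mu \pm (1-\rho)\sigma )
 + (1-\rho) \, \delta_0 \otimes ( \mu \mp \rho \sigma ).
\]
Under both, $\chi$ has mean $\rho$ and $Y$ has law $\mu$. Let $\pi_0$ be the
product of these marginals. If $i+j \leq n$, then $i = 0$ or $j<n$, so
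$\EE[\chi^i Y^j]$ is the same under $\pi_+$, $\pi_-$ and $\pi_0$.

Let $U$ be uniform on $[0,1)$. For $k \in \Z$, let $H_k$ be the slab of points
whose first coordinate lies in $[h(k+U), h(k+1+U)]$, and cut it into $h^2$
closed strips of width $1/h$. Attach to the slabs pairs $(\chi_k,Y_k)$ that are
independent of each other and of $U$. Let $X_1$ be the union of the slabs with
$\chi_k = 1$. Given all these variables, select each strip of $H_k$
independently with probability $Y_k/b$, and let $X_2$ be the union of the
selected strips. For $X^+$, $X^-$ and an auxiliary set $X^0$, give all pairs
the law $\pi_+$, $\pi_-$ and $\pi_0$ respectively. These three sets are
stationary. For $X^*$, use $\pi_+$ when $k \geq 0$ and $\pi_-$ when $k<0$.

Fix at most $n$ points, each with a type. Almost surely, none is on the
boundary of a strip. Given $U$, the probability that every point is covered by
the component of its type is a product of factors
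$\EE[\chi_k^i (Y_k/b)^j]$. Here $i$ counts the points of type 1 in $H_k$ and $j$
counts the strips of $H_k$ that contain a point of type 2. Since $i+j \leq n$,
the probability is the same for all four sets, and hence so are the moment
measures up to order $n$. For $X^0$, the event $\{ a \in X_1 \}$ is independent
of $X_2$. Therefore $\tilde m_k = m_k$ for $k<n$, and (\ref{e:rec}) completes
the proof of the first claim.

Let $K$ be the index of the slab that contains $a$, a function of $U$. Except
on an event of probability at most $2t/h$, the ball $B(a,t)$ lies in $H_K$. In
that case, given $U$ and the pairs, $M_a = (b/v) \, \ell(X_2 \cap B(a,t))$ has
mean $Y_K$ and variance $O(1/h)$, because each strip meets the ball in volume
$O(1/h)$. Since $M_a \in [0,b]$, it follows that
$\EE | f(M_a) - f(Y_K) | \to 0$ uniformly in $a$. Finally,
$\EE f(Y_K) = \int f d\mu$ and
\[
\rho^{-1} \, \EE [ \chi_K f(Y_K) \mid U ]
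 = \int f \, d\mu \pm (1-\rho) \int f \, d\sigma ,
\]
with the sign of the law used in $H_K$. For $X^*$ we get
$\beta_h(a) = \PP(K \geq 0) - \PP(K<0)$. This is $1$ if the first coordinate of
$a$ exceeds $h$ and $-1$ if it is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Take $\sigma_n$ from Lemma~\ref{l:approx}. Its total variation $\|\sigma_n\|$
is at most $80$. Since $x e^{-Q(x)}$ is bounded, $\int x \, d|\sigma_n|$ is
bounded in $n$ too. For small $\eta>0$, put
\[
\mu = \eta |\sigma_n| + (1 - \eta \|\sigma_n\|) \, \delta_{v'}, \qquad
v' = \frac{v - \eta \int x \, d|\sigma_n|}{1 - \eta \|\sigma_n\|} .
\]
As $\eta \to 0$, $v' \to v$ uniformly in $n$. We may therefore fix $\eta$,
depending only on $Q$, $A$ and $v$, such that $\mu$ is a probability measure on
$[0,\infty)$ with mean $v$ and $e^{Q(v')} + 160\eta < A$.

Apply Lemma~\ref{l:slabs} with $\sigma = \eta\sigma_n$, $\rho = 1/2$ and any
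$b>v$ for which $[0,b]$ supports $\mu$. The choice $f = e^Q$ shows that
(\ref{e:tail}) holds for large $h$. The choice $f(x) = e^{-x}$ gives
\[
J_{12}(t;a) = 1 + \frac{\eta \beta_h(a)}{2} \,
 \frac{\int e^{-x} d\sigma_n}{\int e^{-x} d\mu} + o(1).
\]
As $\int e^{-x} d\mu \leq 1$, both items hold for large $h$ with
$c = 10^{-5}\eta/4$. Together with Theorem~\ref{t:main}, this shows that
$2\eps_n' \leq \Delta_n(Q,A) \leq 4e^{2v} A \eps_n$. Now (\ref{e:exact})
follows from the last inequality of Lemma~\ref{l:rate}.
\end{proof}

\section{Examples}
\label{S:examples}

\subsection{Exponential and Weibull tails}

\begin{thm}
\label{t:weibull}
Let $\lambda>0$. For $Q(x) = \lambda x^\alpha$ with $\alpha > 1/2$, put
$\gamma = \lambda \Gamma(\alpha + 1/2)/(\sqrt{\pi} \, \Gamma(\alpha))$. Then,
as $n \to \infty$,
\[
\cR_n =
\begin{cases}
(1 - 1/\alpha) \, n \log n + O(n), & \alpha > 1, \\[2pt]
n \log (1 + 2\lambda), & \alpha = 1, \\[2pt]
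(1+o(1)) \left( \frac{2\alpha}{2\alpha-1} \right)^2 \gamma^{1/\alpha}
  n^{2 - 1/\alpha}, & 1/2 < \alpha < 1.
\end{cases}
\]
For $Q(x) = \lambda (\sqrt{x} - 1)^+$, one has
$\cR_n = (1+o(1)) (\lambda/\pi)^2 \log^2 n$.
\end{thm}

\begin{proof}
For $Q(x) = \lambda x^\alpha$, a beta integral gives $N(b) = \gamma b^\alpha$.
Hence $b_\tau = (\tau/\gamma)^{1/\alpha}$,
$S_n = \frac{2\alpha}{2\alpha-1} n b_n^{-1/2}$ and
\[
\cR_n = \sup_{u \geq 0} \{ n \varphi(u) - b_n u \}, \qquad
\varphi(u) = 2 \int_0^1 \arsinh \left( \sqrt{u} \, s^{-1/(2\alpha)} \right) ds .
\]
The function $\varphi(u) - \log(1+u)$ is bounded. For $\alpha>1$, where
$n/b_n \to \infty$, this gives $\cR_n = n \log(n/b_n) + O(n)$. For $\alpha=1$,
$b_n = 2n/\lambda$ and
$\varphi(u) = 2\arsinh\sqrt{u} + 2\sqrt{u(u+1)} - 2u$. The maximum is at
$u = \lambda^2/(1+2\lambda)$ and equals
$2n \arsinh\sqrt{u} = n \log(1+2\lambda)$. For $\alpha<1$, take
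$u = S_n^2/b_n$, which tends to zero. Since
$\varphi(u) \sim \frac{4\alpha}{2\alpha-1}\sqrt{u}$ as $u \to 0$, we obtain
$\cR_n \geq (1-o(1)) S_n^2$, while $\cR_n \leq S_n^2$ by Lemma~\ref{l:rate}.

In the last case, $N(b) \sim \lambda\sqrt{b}/\pi$, so
$b_\tau \sim (\pi\tau/\lambda)^2$ and $S_n \sim (\lambda/\pi) \log n$. Take
$y = S_n^2$. The range $\log^2 n \leq \tau \leq n$ contributes $(1-o(1))S_n$
to $S_n$, and on it $y/b_\tau \to 0$ uniformly. Hence
$G_n(-y) \geq (2-o(1)) S_n^2$, and again $\cR_n \sim S_n^2$.
\end{proof}

\paragraph{The setting of Theorem~\ref{t:old}}

If $\Psi$ is coverage-reweighted stationary of every order, then (\ref{e:rec})
is the identity of formal power series
\begin{equation}
\label{e:cauchy}
\sum_{k \geq 0} \tilde m_k \frac{(-\zeta)^k}{k!} =
\left( \sum_{k \geq 0} J_{12}^{(k)}(t) \frac{(-\zeta)^k}{k!} \right)
\left( \sum_{k \geq 0} m_k \frac{(-\zeta)^k}{k!} \right).
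\end{equation}
Under the hypotheses of Theorem~\ref{t:old}, both factors converge absolutely
for $|\zeta| = 1$, and so does their product. Taking $\zeta = 1$ recovers that
theorem. Taking $\zeta = -1$ shows that (\ref{e:tail}) holds with $Q(x) = x$.
For this $Q$, $b_\tau = 2\tau$, $S_n^2 = 2n$ and $\cR_n = n\log 3$. So, with no
further assumption, Theorem~\ref{t:main} gives
\[
J_{12}(t) = J_{12}[q_n](t) + O( n^4 \, 3^{-n} ).
\]

The base $3$ is optimal even among the members of $\cC_n(Q,A)$, $A>e^v$, that
satisfy the hypotheses of Theorem~\ref{t:old}. To see this, work in the Banach
algebra of power series in $\zeta$ with absolutely summable coefficients, where
$e^{\pm x\zeta}$ has norm $e^x$. In the proof of Theorem~\ref{t:sharp},
$\int e^{-x\zeta} d\mu(x)$ lies within $80\eta(1+e^{v'})$ of $e^{-v'\zeta}$. It
is therefore invertible if $\eta$ is small enough, independently of $n$. Since
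$M_0 \leq b$, $\EE e^{-\zeta M_0}$ converges to it in norm as $h \to \infty$, and
is invertible for large $h$. By (\ref{e:cauchy}), the $J$-series of $X^+$ and
$X^-$ then converge absolutely.

\subsection{Random closed sets}

The series $J_{12}(t)$ may diverge for very simple sets. Let $X_1 = X_2$ be
$\R^d$ or empty, each with probability $1/2$. By (\ref{e:cauchy}), $J_{12}(t)$
is the Taylor series of $2/(1 + e^{2v\zeta})$ evaluated at $\zeta=1$, which
diverges for $v > \pi/2$. In contrast, the error of the weighted truncation
decays factorially at every radius.

\begin{thm}
\label{t:rcs}
Let $\rho_1, \rho_2 \in (0,1)$ and $n \geq 2$. Put $b = v/\rho_2$ and
\[
\eps = \frac{2 (b/4)^n}{n!} .
\]
Consider the bivariate random closed sets with $\PP(x \in X_i) \equiv \rho_i$
whose coverage measure is coverage-reweighted stationary of order $n$. Let $q$
be the polynomial of degree less than $n$ that interpolates $e^{-x}$ at the
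zeros of $T_n(1 - 2x/b)$, where $T_n$ is the Chebyshev polynomial.
\begin{enumerate}
\item For each such set, $|J_{12}(t;a) - J_{12}(t;a')| \leq 4e^{2v}\eps$ for
almost all $a$, $a'$. If $\eps \leq e^{-v}/2$, then also
$|J_{12}(t;a) - J_{12}[q](t)| \leq 4e^{2v}\eps$ for almost all $a$.
\item There are three such sets, with the same moment measures up to order $n$,
that satisfy items 1 and 2 of Theorem~\ref{t:sharp} with
\[
\eps_n' = \tfrac{1}{2} (1-\rho_1) \min(\rho_2, 1-\rho_2) \, e^{-b} \, \eps .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We have $0 \leq M_a \leq b$. The polynomial $T_n(1-2x/b)$ is bounded by one on
$[0,b]$ and has leading coefficient $(-4/b)^n/2$. By the remainder formula for
interpolation, $|e^{-x} - q(x)| \leq \eps$ on $[0,b]$. Thus (\ref{e:close})
holds, and the first claim follows as in Theorem~\ref{t:main}.

For the second, let $\sigma_0$ put mass $(-1)^j/n$ at
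$x_j = b(1 - \cos(j\pi/n))/2$ for $0 \leq j \leq n$, with the masses at $j=0$
and $j=n$ halved. By the discrete orthogonality of cosines,
$\int T_k(1-2x/b) \, d\sigma_0$ is zero for $k<n$ and one for $k=n$. Hence
$\int f d\sigma_0$ is $2(-b/4)^n$ times the divided difference of $f$ at
$x_0, \dots, x_n$. The mean value theorem for divided differences gives
$\int e^{-x} d\sigma_0 \geq e^{-b}\eps$.

The measure $|\sigma_0|$ is a probability measure with mean $b/2$. Let
$\eta = \min(\rho_2,1-\rho_2)$ and $v' = b(\rho_2 - \eta/2)/(1-\eta)$, so that
$v' \in [0,b]$. Then $\mu = \eta|\sigma_0| + (1-\eta)\delta_{v'}$ has mean $v$.
Apply Lemma~\ref{l:slabs} with $\sigma = \eta\sigma_0$, $\rho = \rho_1$,
$f(x) = e^{-x}$ and $h$ large.
\end{proof}

Constant coverage is no restriction if $p_1$ is bounded away from zero.
Indeed, by Lebesgue's differentiation theorem and bounded convergence, the
second moment of $\Phi_i(B(x,r))/\ell(B(x,r))$ tends to $1/p_1(x,i)$ as
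$r \to 0$, for almost all $x$. Under Definition~\ref{d:order}, this moment does
not depend on $x$.

\subsection{Random fields and line segments}

\paragraph{Random field models}

Let $\Psi$ be coverage-reweighted stationary of order $n$, and suppose that
$\Phi_i$ has a measurable density field $\phi_i$. Assume that
$\sup_x \EE \phi_1(x)^2 < \infty$ and that
$\sup_x (\EE \phi_2(x)^k)^{1/k} = O(k^{1/\alpha})$ for some $\alpha \geq 1/2$.
By Minkowski's inequality, the same growth bound holds for $M_a$. Hence
$\EE \exp[2\lambda M_a^\alpha]$ is bounded in $a$ for small $\lambda$. Since
$\EE^{(a,1)} f(M_a) = \EE[\phi_1(a) f(M_a)]$, the Cauchy--Schwarz inequality
gives (\ref{e:tail}), and the rates of Theorem~\ref{t:weibull} apply. The
condition on $\phi_2$ is met by powers $|Z|^r$, $0<r \leq 4$, of a stationary
Gaussian field $Z$.

For tails of log-normal type, $Q(x)$ is of order $\log^2 x$ and $\cR_n$ is
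bounded. Our upper bound then does not tend to zero, and by
Theorem~\ref{t:sharp} no bound that is uniform over $\cC_n(Q,A)$ does when
$A > e^{Q(v)}$.

\paragraph{Weighted length measures}

Length measures of segment processes were left open in \cite{Lies18} because
their moment measures need not have densities. Theorem~\ref{t:main} applies to
them whenever Definition~\ref{d:order} and (\ref{e:tail}) hold. For instance,
let $\Phi_1$ and $\Phi_2$ be the normalised length measures of two jointly
stationary, possibly dependent, Poisson processes of segments of bounded
length. Put $d\Psi_i = p_1(\cdot,i) \, d\Phi_i$ for any coverage function $p_1$.
The mass of a bounded set under $\Phi_i$ has all exponential moments. By
stationarity and (\ref{e:CM}), for almost all $a$,
\[
\ell(B(0,1)) \, \EE^{(a,1)} e^{\lambda M_a} \leq
\EE \left[ \Phi_1(B(0,1)) \, e^{\lambda \Phi_2(B(0,t+1))} \right] < \infty .
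\]
So the theorem applies with $Q(x) = \lambda x$ for every $\lambda>0$.

\section{Estimation}
\label{S:estimation}

Suppose that $p_1$ is known and that $\Psi$ is observed in a compact window $W$
for which $W_{\ominus t} = \{ a : B(a,t) \subseteq W \}$ has positive volume. The
estimators proposed in \cite{Lies18} are
\[
\widehat{L_2(t)} = \frac{1}{\ell(W_{\ominus t})} \int_{W_{\ominus t}} e^{-M_a} \, da,
\qquad
\widehat{L_{12}(t)} = \frac{1}{\ell(W_{\ominus t})} \int_{W_{\ominus t}} e^{-M_a}
\, d\Phi_1(a).
\]
At finite order, the ratio of their expectations may depend on the window. The
next result bounds this dependence.

\begin{thm}
Let $\Psi \in \cC_n(Q,A)$ and $A\eps_n \leq e^{-v}/2$. Then, for every such
window,
\[
\left| \frac{\EE \widehat{L_{12}(t)}}{\EE \widehat{L_2(t)}} - J_{12}[q_n](t)
\right| \leq 4 e^{2v} A \, \eps_n .
\]
\end{thm}

\begin{proof}
By (\ref{e:CM}), the ratio of expectations is the average of $J_{12}(t;a)$ over
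$W_{\ominus t}$ with weights proportional to $\EE e^{-M_a}$. Now apply
(\ref{e:repr}).
\end{proof}

For the set $X^*$ of Theorem~\ref{t:sharp}, windows in the two half-spaces give
ratios that differ by at least $2\eps_n'$. The exponent is therefore optimal
here as well.

\section{Conclusion}

Under a tail bound, translation invariance up to order $n$ makes the ratio of
Laplace functionals independent of the origin up to an error $e^{-\cR_n}$. When
this error is small, $n$ suitably weighted terms of the $J$-series recover the
ratio to the same accuracy. Both statements hold, and are sharp, up to a power of
$2+\cR_n$. We have not determined the best power for a general tail function,
nor tried to optimise the constants. For random closed sets with fixed volume
fractions and a fixed radius, the upper and lower bounds differ by a constant
factor only.

\section*{Appendix}

We prove Lemma~\ref{l:approx}. Abbreviate $S = S_n$, $G = G_n$, $\nu = \nu_n$,
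and put
\[
P(x) = \prod_{j=1}^n \left( 1 - \frac{x}{z_j} \right), \qquad
D(x) = e^2 (1 + 2S^2 x).
\]
The density of $\omega_b$ is convex and symmetric on $(0,b)$. So an interval of
length $r \leq b$ has mass at most
$\omega_b([0,r]) = (2/\pi) \arcsin\sqrt{r/b} \leq \sqrt{r/b}$. It follows that
\begin{equation}
\label{e:holder}
\nu(I) \leq S \sqrt{r} \quad \text{for every interval $I$ of length $r$}.
\end{equation}
In particular, $z_j \geq j^2/S^2$. Also $z_1 \leq b_1$, since
$\nu([0,b_1]) \geq 1$. By (\ref{e:holder}), logarithmic singularities are
$\nu$-integrable, so (\ref{e:green}) and Fubini's theorem give
\[
G(x) = \int \log |1 - x/s| \, d\nu(s), \qquad x \in \R .
\]

\begin{res}
\label{l:nodes}
For $x, y \geq 0$ and $1 \leq m \leq n$,
\[
|P(x)| \leq D(x) \, e^{Q(x)}, \qquad
\frac{e^{G(-y)}}{D(y)} \leq P(-y) \leq e^{G(-y)}, \qquad
|z_m P'(z_m)| \geq \frac{e^{Q(z_m)}}{D(z_m)} .
\]
\end{res}

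\begin{proof}
Put $z_0 = 0$ and $I_j = (z_{j-1}, z_j)$, so that $\nu(I_j) = 1$. By
(\ref{e:holder}), the $u$-quantile of $|s-x|$ under the restriction of $\nu$ to
$I_j$ is at least $u^2/(2S^2)$. Hence, for all $x, r \geq 0$,
\begin{equation}
\label{e:cell}
\int_{I_j} \log \left( 1 + \frac{r}{|s-x|} \right) d\nu(s) \leq
\int_0^1 \log \frac{1 + 2S^2 r}{u^2} \, du = \log D(r).
\end{equation}

For $x>0$, the function $\psi(s) = \log|1 - x/s|$ decreases on $(0,x)$. On
$(x,\infty)$ it increases and is negative. Write $\psi_j = \int_{I_j} \psi \, d\nu$,
so that $\sum_j \psi_j = G(x)$.

The first inequality is trivial if $x$ is zero or a node. If $x > z_n$, then
$\psi(z_j) \leq \psi_j$ for all $j$, and $\log|P(x)| \leq G(x) \leq Q(x)$. If
$x \in I_m$, then $\psi(z_j) \leq \psi_j$ for $j<m$, $\psi(z_j) \leq \psi_{j+1}$
for $m \leq j < n$, and $\psi(z_n) \leq 0$. Thus
$\log|P(x)| \leq G(x) - \psi_m$. Since $-\psi(s) \leq \log(1 + x/|s-x|)$,
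(\ref{e:cell}) gives $-\psi_m \leq \log D(x)$.

For the last inequality, take $x = z_m$. Then $\psi(z_j) \geq \psi_{j+1}$ for
$j<m$ and $\psi(z_j) \geq \psi_j$ for $j>m$. Therefore
\[
\log |z_m P'(z_m)| = \sum_{j \neq m} \psi(z_j) \geq G(z_m) - \psi_1 .
\]
Here $G(z_m) = Q(z_m)$ by Lemma~\ref{l:rate}. Moreover
$\psi(s) \leq \log(1 + z_m/s)$, so $\psi_1 \leq \log D(z_m)$ by (\ref{e:cell})
with $x=0$.

Finally, replace $\psi$ by the non-negative, non-increasing function
$\log(1+y/s)$. Then $\psi(z_j) \leq \psi_j$ for all $j$ and
$\psi(z_j) \geq \psi_{j+1}$ for $j<n$. So
$G(-y) - \psi_1 \leq \log P(-y) \leq G(-y)$, and $\psi_1 \leq \log D(y)$ by
(\ref{e:cell}).
\end{proof}

The next lemma is the classical interpolation remainder in probabilistic form.

\begin{res}
\label{l:remainder}
Let $s_1, \dots, s_k$ be distinct positive numbers and
$\Pi(x) = \prod_j (1 - x/s_j)$. Let $q$ be the polynomial of degree less than $k$
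that interpolates $e^{-x}$ at the $s_j$, and let $T$ be a sum of independent
exponential variables with rates $s_1, \dots, s_k$. Then
\[
e^{-x} - q(x) = \Pi(x) \, \EE \left[ e^{-x(1-T)} 1\{ T \leq 1 \} \right].
\]
\end{res}

\begin{proof}
By partial fractions, $1/\Pi(x) = \sum_j c_j/(s_j - x)$ with
$c_j = -1/\Pi'(s_j)$. Since $\EE e^{-yT} = 1/\Pi(-y)$, the density of $T$ is
$\sum_j c_j e^{-s_j u}$. For $x$ different from all $s_j$, the expectation in the
statement therefore equals
\[
\sum_j c_j \frac{e^{-x} - e^{-s_j}}{s_j - x} =
\frac{e^{-x}}{\Pi(x)} - \sum_j \frac{e^{-s_j}}{\Pi'(s_j)(x - s_j)} .
\]
Multiply by $\Pi(x)$ and use Lagrange's formula. At $x = s_j$ both sides of the
claim vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:approx}, part 1]
Apply Lemma~\ref{l:remainder} to the nodes $z_1, \dots, z_n$. By
Lemma~\ref{l:rate}, there is $y \in [0,4S^2]$ with $G(-y) - y = \cR_n$. The
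density of $T$ is $e^{yu} f_y(u)/P(-y)$, where $f_y$ is the density of a sum of
independent exponential variables with rates $z_j + y$. One of these summands
has density at most $z_1 + y$, so $f_y \leq z_1 + y$. Consequently, for
$x \geq 0$,
\begin{align*}
\EE \left[ e^{-x(1-T)} 1\{ T \leq 1 \} \right]
& = \frac{e^y}{P(-y)} \int_0^1 e^{-(x+y)(1-u)} f_y(u) \, du \\
& \leq \frac{e^y}{P(-y)} \min \left( 1, \frac{z_1+y}{x} \right).
\end{align*}
Note that $D(x) \min(1, r/x) \leq D(r)$ for $r>0$. By Lemma~\ref{l:nodes},
\[
| e^{-x} - q_n(x) | \leq D(z_1+y) \, D(y) \, e^{y - G(-y)} \, e^{Q(x)}
\leq D(b_1 + 4S^2)^2 \, e^{-\cR_n} \, e^{Q(x)} = \eps_n e^{Q(x)} .
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:approx}, part 2]
Put $\theta = S^{-2}$, so that $z_j \geq j^2\theta$. Add $\theta/4$ and
$\theta/2$ to the nodes, and call the resulting $n+2$ points $s_j$. Set
\[
\Pi(x) = \left( 1 - \frac{4x}{\theta} \right)
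 \left( 1 - \frac{2x}{\theta} \right) P(x), \qquad
\sigma_n = \delta_0 + \sum_{j=1}^{n+2} \frac{\delta_{s_j}}{s_j \Pi'(s_j)} .
\]
By Lagrange's formula, $\int f d\sigma_n$ is the error at zero when $f$ is
interpolated at the $s_j$. So $\sigma_n$ annihilates all polynomials of degree
less than $n+2$. By Lemma~\ref{l:remainder}, $\int e^{-x} d\sigma_n = F(1)$,
where $F$ is the distribution function of the variable $T$ associated with the
$s_j$.

We first bound $\int e^Q d|\sigma_n|$. For $x \geq \theta$,
$(4x/\theta - 1)(2x/\theta - 1) \geq 3(x/\theta)^2$ and
$D(x) \leq 3e^2 x/\theta$. By Lemma~\ref{l:nodes}, the atom at $z_j$ thus
contributes at most $e^2\theta/z_j \leq e^2/j^2$. For $0 \leq x \leq \theta/2$,
\[
P(x) \geq 1 - \sum_j \frac{x}{z_j} \geq 1 - \frac{\pi^2}{12} > \frac{1}{6},
\qquad
Q(x) = G(x) \leq G(-x) \leq 2S\sqrt{x}.
\]
Hence the atoms at $\theta/4$ and $\theta/2$ contribute at most $12e$ and
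$6e^{\sqrt{2}}$. In total,
\[
\int e^Q \, d|\sigma_n| \leq 1 + 12e + 6e^{\sqrt{2}} + e^2\pi^2/6 < 80 .
\]

It remains to bound $F(1)$ from below. A convolution of log-concave densities is
log-concave and has a log-concave distribution function \cite{Prek73}. Therefore
$F(u) \leq F(1) e^{r(u-1)}$ for all $u>0$, where $r = F'(1)/F(1) \geq 0$. For
$y = r+1 \geq 1$,
\[
\frac{1}{\Pi(-y)} = y \int_0^\infty e^{-yu} F(u) \, du \leq y \, e^{1-y} F(1).
\]
By Lemma~\ref{l:nodes}, $\Pi(-y) \leq 8 (1+S^2)^2 y^2 e^{G(-y)}$, so
\[
\frac{1}{F(1)} \leq 8e \, (1+S^2)^2 \, y^3 e^{G(-y) - y} .
\]
If $y \leq 16S^2$, then $y^3 e^{G(-y)-y} \leq 16^3 S^6 e^{\cR_n}$. Otherwise
$G(-y) \leq 2S\sqrt{y} \leq y/2$, and
$y^3 e^{G(-y)-y} \leq y^3 e^{-y/2} < 11$. Since $\cR_n \geq 0$, in both cases
\[
\frac{1}{F(1)} \leq 8e \cdot 16^3 \, (1+S^2)^5 e^{\cR_n}
 \leq 10^5 (1+S^2)^5 e^{\cR_n} .
\]
\end{proof}

\end{document}
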